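# The Shared-Coin Complexity of Differentially Private Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ mutually distrustful provers release a private count, adding one noise sample each costs a factor $\sqrt m$ in error. Sampling the noise from secret-shared coins removes this factor, but shared coins are expensive. We ask how many are necessary when local randomness and interaction are free. Privacy must hold information-theoretically against the verifier together with any $m-1$ provers.

For fixed $\epsilon\le1$, at least $m$ clients, and a sufficiently large modulus, we determine the answer up to $O(\log\log m)$ coins. Mean absolute error $O(1/\epsilon)$ takes $\log_2\min\{m,1/\delta\}$ shared coins, whereas 95th-percentile error $O(1/\epsilon)$ takes only $\log_2\min\{\sqrt m,1/\delta\}$. Under pure privacy, the best mean error with $k$ coins is $1+\sqrt{m/2^k}$ up to polylogarithmic factors in $m$. The best 95th-percentile error follows the same curve down to about $m^{1/4}$, then falls to a constant within $O(\log\log m)$ further coins.

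The lower bounds allow arbitrary interaction and arbitrary secure computation on the coins. Our mechanisms also reach mean error $(1+\gamma)/\epsilon$ with $O_\gamma(\log m)$ shared coins, uniformly over $\epsilon\le1$. Given ideal committed sharing and bit proofs, they can be audited with an arbitrarily small $\delta>0$ and no additional shared coins.

## 1 Introduction

A trusted curator can release an $\epsilon$-differentially private count with error about $1/\epsilon$. To avoid trusting a curator, clients can secret-share their bits among $m$ provers. If only one prover is known to be honest, the simplest protocol has every prover add a full noise sample, and the error becomes $\Theta(\sqrt m/\epsilon)$ [17, 18].

Park and Fan [14] remove the factor $\sqrt m$ by computing one noise sample from additively shared fair coins. Their binomial mechanism, SN-VBM, uses $\Theta(\epsilon^{-2})$ shared coins for fixed $\delta$. Their Laplace mechanism, SN-VLM, uses $\Theta(\log\epsilon^{-1}\log\log\epsilon^{-1})$. Generating these coins dominates their measured cost of sampling.

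These designs share either none of the noise or all of it. We study the range between them: *what is the smallest error that $m$ provers can achieve with $k$ shared coins?*

### 1.1 Our Contributions

Throughout, $\epsilon\le1$, privacy is information-theoretic against all but one prover, and the upper bounds assume a sufficiently large modulus.

- **Partially Shared Mechanisms:** The Tail-Split Mechanism (**TSM**) is purely private and has mean error $(1+\gamma)/\epsilon$ with $O_\gamma(\log m)$ shared coins, a bound independent of $\epsilon$. For fixed $\epsilon$, it uses $\log_2m+O(\log\log m)$ coins. The Wrap-Around Mechanism (**WAM**) uses about half as many and matches the Laplace tail bound up to an additive $\gamma$.
- **Lower Bounds for Interactive Protocols:** With at least $m/\epsilon$ clients and $\delta\le c\epsilon2^{-k}$, every $k$-coin protocol has mean error at least $\big(c\sqrt{m/(2^k\ln^3m)}-1\big)/\epsilon$. If also $2^k\le c\sqrt m/\ln^2m$, even its median error is at least $c\sqrt{m/(2^k\ln^2m)}/\epsilon$. Here $c>0$ is absolute.
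- **Two Thresholds:** For fixed $\epsilon$, these bounds locate the shared-coin complexity of both error measures up to $O(\log\log m)$. Under pure privacy, the two measures reported in [14], mean and 95th percentile, differ in cost by an asymptotic factor of two.

### 1.2 Technical Overview

**Sharing Part of the Noise.** The low-order digits of Laplace noise are small, and its far tail is rare. Every prover can therefore add its own copy of both at little cost. Only the middle part needs to be shared. The $m$ local tails are harmless once each occurs with probability somewhat below $1/m$. The shared part must then resolve events of that probability, which takes about $\log_2m$ coins.

**Wrapping Around.** Local noise alone determines the count to within $O(\sqrt m/\epsilon)$. It therefore suffices to release the count accurately modulo a number of that size. Noise on this cycle needs only a thin uniform background, which costs $\frac12\log_2m$ coins. The background is harmless to the 95th percentile but contributes heavily to the mean.

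**A Graph on the Coin Values.** For the lower bound, we reveal the transcript and the shares of a random half of the provers. We draw an edge $u\to v$ when many provers could explain their messages with a larger count and with coin value $v$ in place of $u$. Privacy forces outgoing edges at the true coin value. We show that an explanation available to many provers is almost as likely as the truth. Probability therefore decays slowly along walks, which bounds the mean error. When $2^k$ is well below $\sqrt m$, the graph has a short cycle. Traversing it shifts the whole posterior of the count, which bounds the median error.

### 1.3 Related Work

**Distributed and Verifiable Noise.** Secure noise sampling goes back to Dwork et al. [9], whose decomposition of a geometric variable into independent digits we use. Later samplers reduce its cost [6, 11], and Fu and Wang [11] show that merely rescaling a coarse sample destroys privacy. Biswas and Cormode [4] and Sun and He [18] audit local noise, while Park and Fan [14] audit shared noise. Pathegama et al. [15] approach central accuracy using freely chosen correlated noise.

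**Lower Bounds and Randomness Complexity.** Without correlated randomness, private summation among $m$ parties has error $\Omega(\sqrt m)$ [3, 7]. Those proofs use the independence of the inputs given the transcript, which shared coins destroy. Canonne, Su and Vadhan [5] and subsequent work [12, 13] count the random bits of a curator, who has no duplicated noise to remove.

**Techniques.** Mixing in uniform noise to obtain pure privacy appears in [1]. Decoding a residue using coarse side information follows the idea of Wyner–Ziv coding [19]. Our erasure argument adapts the decompositions used in amplification by shuffling [2, 10]. Our cycle lemma is a weighted relative of the Chvátal–Szemerédi theorem [8], proved by region growing as in [16].

**Gap and Our Contribution.** We know of no earlier lower bound on shared coins for private counting with free local noise. The entropy of the shared noise cannot explain the cost, since in TSM it is bounded for fixed $\epsilon$ and $\gamma$. The coins are needed to make some outcomes rare.

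## 2 Preliminaries

**Notation.** We write $\log$ for the base-two logarithm and $[z]_+=\max\{z,0\}$. There are $n$ clients, $m\ge2$ provers, and a verifier. The database is $X\in\{0,1\}^n$, and $Q(X)=\sum_iX_i$. We put
$$\nu=\log\min\{\epsilon^{-2},m\}.$$

### 2.1 Shared-coin protocols and threat model

**Definition 1 ($k$-coin protocol).** Let $K=2^k$. The protocol specifies a finite abelian group $H$ and a map $F:[K]\to H$.

1. A dealer draws $a$ uniformly from $[K]$ and gives the provers a uniformly random additive sharing $(r_1,\dots,r_m)$ of $F(a)$.
2. The clients give the provers an independent, uniformly random additive sharing $(\sigma_1,\dots,\sigma_m)$ of $X$ over $\mathbb Z_q^n$, where $q$ is prime.
3. The provers and the verifier interact for a bounded number of rounds, with countable message alphabets and unlimited independent private randomness. Private channels are allowed. The verifier announces an estimate $\widehat Q$.

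The protocol is *$(\epsilon,\delta)$-private* if, for each $j$, the joint view of the verifier and all provers except $j$ satisfies
$$\Pr[\mathrm{view}(X)\in A]\le e^\epsilon\Pr[\mathrm{view}(X')\in A]+\delta$$
for all events $A$ and all $X,X'$ differing in one bit. We say *$\epsilon$-private* when $\delta=0$.

The map $F$ may list any number of functions of the coins, so secure computation on the coins is free. With their sampling subprotocols idealized, SN-VBM and SN-VLM fit this definition, and $k$ counts their calls to SharedCoin. The definition requires privacy only against parties who follow the protocol, which strengthens the lower bounds. Section 4.3 treats malicious parties.

### 2.2 Error measures and smooth noise

Let $\mathsf{MAE}=\max_X\mathbb E|\widehat Q-Q(X)|$. Let $\mathsf{Err}_p$ be the least $z$ such that $\Pr[|\widehat Q-Q(X)|\le z]\ge p$ for every $X$.

An integer random variable is *$\eta$-smooth* if the probabilities of any two consecutive integers are within a factor $e^\eta$. The discrete Laplace variable $\mathsf{Lap}_\eta$, with mass proportional to $e^{-\eta|i|}$, is $\eta$-smooth. Its mean absolute value is at most $1/\eta$, and its variance is at most $2/\eta^2$.

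## 3 Partially Shared Noise Generation

Fix a small constant $\gamma>0$. A *split* is a pair $(S^*,T)$ of independent integer random variables such that $S^*$ has finite support and $S^*+T$ is $\gamma$-smooth.

Let $p_{\min}$ be the smallest nonzero probability of $S^*$, and put $k_0=\lceil\log(2/(\gamma^2p_{\min}))\rceil$. Round each probability of $S^*$ to an adjacent multiple of $2^{-k_0}$, preserving the total. This defines a variable $S$ that is a function of $k_0$ fair coins. Each probability changes by a factor within $e^{\pm\gamma^2}$, so $S+T$ is $\eta$-smooth for $\eta=\gamma+2\gamma^2$.

Let $L$ be the power of two in $[1/\epsilon,2/\epsilon)$, and set
$$D=\left\lfloor\frac{\epsilon L}{e^\eta-1}\right\rfloor,\qquad \ell=\min\left\{\log L,\left\lceil\tfrac12\log m\right\rceil\right\}.$$

| Line | Party | Action |
|---|---|---|
| 1 | Dealer | From $k_0+2\ell$ coins, draw $S$ and two uniform multiples $U,U'$ of $L/2^\ell$ in $[0,L)$. Share $LS+U-U'$ over $\mathbb Z_q$ as $(r_j)$. |
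| 2 | Prover $j$ | Draw $T_j\sim T$, and draw $V_j,V_j'$ uniformly from $\{0,\dots,L/2^\ell-1\}$. |
| 3 | Prover $j$ | Publish $y_j=D\sum_i\sigma_{j,i}+r_j+LT_j+V_j-V_j'$. |
| 4 | Verifier | Decode $y=\sum_jy_j$ in $(-q/2,q/2)$ and output $y/D$. |

Figure 1: The protocol **Split**$(S^*,T,\epsilon)$. All draws are independent.

**Lemma 1 (Splitting guarantee).** *Split is $\epsilon$-private and uses at most $k_0+\nu+2$ coins. Moreover, $L/D=(1+O(\gamma))\gamma/\epsilon$ and*
$$y\equiv DQ(X)+L\Big(S+\sum_jT_j+\Phi\Big)\pmod q,$$
*where $\Phi$ is independent of $S$ and the $T_j$, and $\mathbb E\Phi^2\le1/3$.*

The proof is in Appendix A.1.

## 4 Partially Shared DP Mechanisms

In Theorems 1 and 2, $\gamma\in(0,1)$ is arbitrary, $C$ depends only on $\gamma$, $0<\epsilon\le1$, and $q\ge C(n+m/\epsilon)$. The constructions are run with a sufficiently small constant multiple of $\gamma$.

### 4.1 Tail-Split Mechanism (TSM)

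Let $G,G'$ be independent with $\Pr[G=i]=\Pr[G'=i]=(1-e^{-\gamma})e^{-\gamma i}$ for $i\ge0$. Given $h\ge1$, put $t=\lceil h\ln2/\gamma\rceil$ and
$$S^*=(G\bmod t)-(G'\bmod t),\qquad T=t\big(\lfloor G/t\rfloor-\lfloor G'/t\rfloor\big).$$
These variables are independent, and their sum is $G-G'\sim\mathsf{Lap}_\gamma$. TSM runs Split on this pair.

**Theorem 1 (Guarantees of TSM).**

*(a) For every $h\ge1$, TSM is $\epsilon$-private, uses at most $h+\nu+C$ coins, and has*
$$\mathsf{MAE}\le\frac{1+\gamma+Ch\sqrt{m2^{-h}}}{\epsilon}.$$

*(b) For every $\delta\in(0,1)$, a variant that omits the $T_j$ is $(\epsilon,\delta)$-private, uses at most $\log(1/\delta)+\nu+C$ coins, and has $\mathsf{MAE}\le(1+\gamma)/\epsilon$. It also satisfies*
$$\Pr\big[|\widehat Q-Q(X)|>z/\epsilon\big]\le e^{-z}+\gamma\qquad\text{for all }X\text{ and }z\ge0.\tag{1}$$

In part (a), choosing $h=\log m+2\log\log m+O_\gamma(1)$ makes the last term in the numerator at most $\gamma$.

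### 4.2 Wrap-Around Mechanism (WAM)

Let $M$ be the least odd integer with $M\ge\sqrt m/\gamma^3$, and let $J=\{i\in\mathbb Z:|i|<M/2\}$. With probability $\gamma$, let $S^*$ be uniform on $J$. Otherwise, let it be $\mathsf{Lap}_\gamma$ conditioned on $J$. Independently, let $T=M\cdot\mathsf{Lap}_\gamma$.

WAM runs Split on this pair with budget $(1-\gamma)\epsilon$, obtaining $y$. Each prover also publishes $\sum_i\sigma_{j,i}$ plus an independent $\mathsf{Lap}_{\gamma\epsilon}$ sample. The verifier decodes the sum of these messages as $y'\in(-q/2,q/2)$. It finds the integer congruent to $y$ modulo $ML$ that is nearest to $Dy'$, and outputs this integer divided by $D$.

**Theorem 2 (Guarantees of WAM).** *WAM is $\epsilon$-private, uses at most $\frac12\log m+\nu+C$ coins, and satisfies (1).*

### 4.3 Verifiability

We use Pedersen commitments and two ideal services. The first outputs a uniformly random sharing of $F(a)$ with fresh commitments to the shares. It idealizes SharedCoin followed by ComMult in [14]. The second, $O_{\mathsf{OR}}$, privately receives an opening of a commitment and announces whether it is a valid opening to a bit.

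Each prover samples its local noise with a circuit of AND and NOT gates, before the inputs are shared. It commits to random bits and submits them to $O_{\mathsf{OR}}$. The verifier replies with random bits, which are XORed in homomorphically, as in [4]. For a gate $z=u\wedge v$, the prover commits to $z$ and submits both $z$ and $u+v-2z$ to $O_{\mathsf{OR}}$. Finally, it opens each published value against the corresponding product of commitments.

**Theorem 3 (Verifiability).** *Assume these ideal services, honest clients, and computational binding. For every $\delta\in(0,1)$, TSM and WAM have audited versions with the same number of shared coins and $O_\gamma(\log^2(2/(\epsilon\delta)))$ calls to $O_{\mathsf{OR}}$ per prover, with the following properties.*

1. *Honest executions are always accepted, and their output is within total variation $m\delta$ of the original output.*
2. *Against polynomial-time provers, except with negligible probability, an honest verifier either rejects or outputs the prescribed function of the inputs and of independent uniform coins.*
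3. *The view of any malicious coalition that omits a prover can be perfectly simulated from an $(\epsilon,\delta)$-differentially private release.*

The variable $S$ is a constant plus a sum of threshold comparisons on its $k_0$ coins. The comparison circuit of [14] evaluates it with $O_\gamma(h^2)$ multiplications for TSM and $O_\gamma(\sqrt m\log m)$ for WAM.

Theorems 1–3 are proved in Appendices A.2 and A.3.

## 5 Lower Bounds and Complexity Overview

**Theorem 4 (Error with $k$ shared coins).** *There is an absolute constant $c>0$ such that the following holds. Consider an $(\epsilon,\delta)$-private $k$-coin protocol, with any $q$, $H$ and $F$. Let $w$ be a positive integer with*
$$w\epsilon\le1,\qquad wm\le n,\qquad w\delta\le c\,2^{-k}.$$

*(a) The mean error satisfies*
$$\mathsf{MAE}+w\ \ge\ cw\sqrt{\frac{m}{2^k\ln^3m}}.$$

*(b) If $2^k\le c\sqrt m/\ln^2m$, then*
$$\mathsf{Err}_{1/2}\ \ge\ cw\sqrt{\frac{m}{2^k\ln^2m}}.$$

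**Corollary 5 (Shared-coin complexity).** *Fix $\epsilon\in(0,1]$ and $A\ge4$. Let $n\ge m$ and $0\le\delta<1$, and let $q$ be at least a sufficiently large constant times $n+m/\epsilon$. As $m\to\infty$, the least number of coins in an $(\epsilon,\delta)$-private protocol is*
$$\begin{aligned}\log\min\{m,1/\delta\}\pm O(\log\log m)&\qquad\text{for }\mathsf{MAE}\le A/\epsilon,\\ \log\min\{\sqrt m,1/\delta\}\pm O(\log\log m)&\qquad\text{for }\mathsf{Err}_{0.95}\le A/\epsilon.\end{aligned}$$
*The implied constants depend only on $\epsilon$ and $A$.*

Both statements are proved in Appendix A.4.

For $\delta=0$ in the setting of the corollary, Theorems 1 and 4 give optimal mean error $1+\sqrt{m/2^k}$ up to polylogarithmic factors in $m$. At the two extremes, we use purely local noise and the usual $\Omega(1/\epsilon)$ bound for a curator. By Markov's inequality and Theorem 4(b), the 95th-percentile error follows the same curve while $2^k\le c\sqrt m/\ln^2m$. At that point it is still $\Omega(m^{1/4})$. Adding $2\log\log m+O(1)$ coins lets WAM reduce it to $4/\epsilon$.

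The order of growth does not require fixed $\epsilon$. If $\delta=0$ and $n\ge m/\epsilon$, take $w=\lfloor1/\epsilon\rfloor$. The number of coins for mean error $A/\epsilon$ then lies between $(1-o(1))\log m$ and $(2+o(1))\log m$, uniformly in $\epsilon$.

| Mechanism | Shared coins | Error |
|---|---|---|
| Local Laplace noise [18] | $0$ | mean $\Theta(\sqrt m/\epsilon)$ |
| SN-VBM [14] | $\Theta(\epsilon^{-2}\log(1/\delta))$ | mean $\Theta(\sqrt{\log(1/\delta)}/\epsilon)$ |
| SN-VLM [14] | $\Theta(t\log(t/\delta))$, where $t\approx\log(\epsilon^{-1}\ln(2/\delta))$ | mean $\Theta(1/\epsilon)$ |
| TSM | $\log\min\{m\log^2m,1/\delta\}+\nu+O_\gamma(1)$ | mean at most $(1+\gamma)/\epsilon$ |
| WAM | $\frac12\log m+\nu+O_\gamma(1)$ | tail bound (1) |

Table 1: Shared coins for one count. The term $\nu$ is at most $\log m$ and is bounded for fixed $\epsilon$.

## 6 Conclusion and Limitations

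With local noise available, the number of provers bounds the shared-coin cost of accurate counting, however strict the privacy budget. Under pure privacy with fixed $\epsilon$, that cost is about $\log m$ for mean error and about $\frac12\log m$ for typical error.

The leading constants remain open when $\epsilon$ is polynomially small in $m$. The lower bounds are information-theoretic and concern additive sharings of functions of fair coins. They do not cover computational privacy, or additional Beaver triples used to multiply private data. The audited mechanisms have $\delta>0$, and their local work grows with $\log(1/(\epsilon\delta))$. Provers can abort, so Theorem 3 makes no claim about the output distribution conditioned on acceptance. We have not optimized constants or implemented the mechanisms.

## A Formal Proofs

### A.1 Proof of Lemma 1

Fix an honest prover $j$. The other provers' shares and local noise are independent of the database, the coins, and the noise of prover $j$. Given them, the message $y_j$ is equivalent to
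$$DQ(X)+L(S+T_j)+(U+V_j)-(U'+V_j')\pmod q.\tag{2}$$

The last two bracketed terms are independent and uniform on $\{0,\dots,L-1\}$. Let $p$ be the mass function of $S+T_j$. For $0\le s\le L$, the noise in (2) has mass
$$\frac{(L-s)p(i)+s\,p(i+1)}{L^2}$$
at $Li+s$. On this interval the masses are at least $p_*/L$, where $p_*=\min\{p(i),p(i+1)\}$. Consecutive masses differ by at most $(e^\eta-1)p_*/L^2$. A shift by $D$ therefore changes any mass by a factor at most $\exp(D(e^\eta-1)/L)\le e^\epsilon$. This proves privacy.

The coin count and the estimate of $L/D$ follow from $1\le\epsilon L<2$. Finally, put $L\Phi=U-U'+\sum_j(V_j-V_j')$, which has mean zero. Each of $U,U'$ has variance at most $L^2/12$. Each of $V_j,V_j'$ is either zero or has variance at most $L^2/(12m)$. Hence $\mathbb E\Phi^2\le1/3$. □

### A.2 Privacy and error of TSM and WAM

We prove the bounds with $O(\gamma)$ in place of $\gamma$. Rescaling $\gamma$ gives the statements.

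We have $\Pr[|\mathsf{Lap}_\gamma|>u]\le\min\{1,e^{-\gamma(u-1)}\}$, and $v\mapsto\min\{1,e^{-v}\}$ is 1-Lipschitz. So whenever $S$ is within total variation $O(\gamma)$ of $\mathsf{Lap}_\gamma$, conditioning on $\Phi$ gives, for $u\ge0$,
$$\Pr[|S+\Phi|>u]\le e^{-\gamma u}+\gamma(1+\mathbb E|\Phi|)+O(\gamma)=e^{-\gamma u}+O(\gamma).\tag{3}$$
Since $L/D=(1+O(\gamma))\gamma/\epsilon$, an error equal to $(L/D)(S+\Phi)$ then satisfies (1).

#### A.2.1 Proof of Theorem 1

Put $s=e^{-\gamma}$, so that $s2^{-h}\le s^t\le2^{-h}$. Every value of $S^*$ can be attained with one remainder equal to zero. Thus $p_{\min}\ge(1-s)^2s^t$ and $k_0\le h+O_\gamma(1)$. Lemma 1 gives privacy and the coin count.

Since $T$ is independent of $S^*$ and has mean zero, Jensen's inequality gives $\mathbb E|S^*|\le\mathbb E|\mathsf{Lap}_\gamma|$. Hence $\mathbb E|S|\le e^{\gamma^2}/\gamma$. Also,
$$\operatorname{Var}T=\frac{2t^2s^t}{(1-s^t)^2}=O(h^22^{-h}/\gamma^2).$$
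Without reduction modulo $q$, the mean error is at most
$$\frac LD\left(\frac{e^{\gamma^2}}\gamma+\sqrt{m\operatorname{Var}T}+1\right)=\frac{1+O(\gamma)+O(h\sqrt{m2^{-h}})}\epsilon.$$
If reduction changes $y$, the integer noise has magnitude at least $q/2-Dn$, while $|y-DQ(X)|\le q/2+Dn$. Since $D=O(1/\gamma)$, we may assume $q\ge2Dn/\gamma$. Reduction then costs a factor $1+O(\gamma)$, which proves (a).

For (b), take $h=\log(8/(\gamma\delta))$. We have $\Pr[T\ne0]\le2^{1-h}$, so omitting $T_j$ changes the law of (2) by at most $2^{1-h}$ in total variation. The resulting additive privacy loss is at most $(1+e^\epsilon)2^{1-h}\le\delta$. The term $\operatorname{Var}T$ disappears from the mean error. Moreover, $S$ is within total variation $O(\gamma)$ of $\mathsf{Lap}_\gamma$, and reduction modulo $q$ changes $y$ with probability at most $\gamma$ when $C$ is large. Thus (3) gives (1). □

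#### A.2.2 Proof of Theorem 2

For $z\in J$, we have $\Pr[S^*+T=Mi+z]=\Pr[\mathsf{Lap}_\gamma=i]\Pr[S^*=z]$. Within $J$, the second factor has adjacent ratios in $[e^{-\gamma},e^\gamma]$. It takes equal values at the two ends of $J$. Hence $(S^*,T)$ is a split.

Since $p_{\min}\ge\gamma/M$, we have $k_0\le\frac12\log m+O_\gamma(1)$. Given the coalition's shares, the honest prover's second message is equivalent to $Q(X)+\mathsf{Lap}_{\gamma\epsilon}$ modulo $q$. Lemma 1 and composition give $\epsilon$-privacy.

The noise in each of $y,y'$ has root mean square $O_\gamma(m/\epsilon)$. For large $C$, reduction modulo $q$ therefore affects neither, except with probability $\gamma$.

Before reduction, $D(y'-Q(X))$ is centered with standard deviation $O(\sqrt m/(\gamma^2\epsilon))=O(\gamma ML)$. By Chebyshev's inequality, its magnitude is less than $ML/4$ except with probability $O(\gamma^2)$.

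The variable $S$ is within total variation $O(\gamma)$ of $\mathsf{Lap}_\gamma$. By (3), $|L(S+\Phi)|\le ML/4$ except with probability $O(\gamma)$.

Every $LT_j$ is a multiple of $ML$. Outside the three exceptional events, the verifier therefore selects the integer $DQ(X)+L(S+\Phi)$. Now (3) gives (1). □

### A.3 Proof of Theorem 3

A prover's noise consists of $O(\log(2/\epsilon))$ uniform bits and $O(1)$ geometric variables, each with ratio at most $e^{-\gamma\epsilon}$. The binary digits of a geometric variable are independent [9]. Keep the lowest $O_\gamma(\log(2/(\epsilon\delta)))$ digits, and sample each by a comparison on that many fair bits. This gives a circuit of the stated size that approximates the prover's noise within total variation $\delta/4$. The noise is a public linear function of its wires.

**Completeness.** For bits $u,v$, both $z$ and $u+v-2z$ are bits exactly when $z=uv$. Honest proofs therefore pass, and the final openings pass by homomorphism. A union bound over the provers gives the total-variation claim.

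**Soundness.** Every original commitment has an opening supplied by an honest client, by the sharing service, or to $O_{\mathsf{OR}}$. These determine openings of all derived commitments. An accepted incorrect gate or final message supplies an opening to a different value, which breaks binding. The verifier's bits are drawn after the committed bits are fixed, so their XORs are independent and uniform.

**Simulation.** It suffices to consider exactly one honest prover $j$. Its commitments are perfectly hiding, so its local coins remain uniform whatever bits the verifier sends. Give the simulator the value (2) and, for WAM, the second noisy count, both generated with the approximate local noise. This release is $(\epsilon,(1+e^\epsilon)\delta/4)$-differentially private, and $(1+e^\epsilon)/4<1$.

The simulator runs the local phase of prover $j$ honestly and draws the corrupted shares uniformly. The release then determines the final messages of $j$. The simulator chooses the input shares of $j$ to fit the second message, if there is one, and chooses $r_j$ to fit the first. It commits to these values and opens the final messages honestly.

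In both executions, the fresh commitments to values held by $j$ are independent uniform group elements, independent of the release. The final opening randomness is determined by these commitments and the opened values. The two views thus have the same law. □

### A.4 Lower bounds

By decreasing $c$, we may assume that $m$ exceeds any fixed constant. Put
$$\lambda=10\ln m,\qquad\mu=\frac{m}{3520\,\lambda(1+\ln m)}=\Theta\left(\frac m{\ln^2m}\right).$$
We may also assume $K\le\mu$, since otherwise Theorem 4(a) is trivial and (b) is vacuous.

**The experiments.** Choose disjoint blocks $B_1,\dots,B_m$ of $w$ clients each. For every $y\in H$, define an experiment $P_y$ by drawing independently:

- uniform bits $b_1,\dots,b_m$;
- a uniform sharing $r$ of $y$;
- a uniform sharing $\sigma^0$ of $0\in\mathbb Z_q^n$;
- a uniform subset $I\subseteq[m]$, whose members we call *witnesses*.

Run the protocol with $r$ and $\sigma_j=\sigma_j^0+b_j\mathbf 1_{B_j}$. The database has count $wx$, where $x=\sum_jb_j$. We allow $y$ outside the image of $F$, extending the next-message rules arbitrarily where necessary. The real experiment $P$ draws $a$ uniformly and runs $P_{F(a)}$.

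Let $\tau$ consist of $\sigma^0$ and all messages, including private messages and the output. The parties use independent randomness, so
$$\Pr[\tau\mid b,r]=g_0(\tau)\prod_{j=1}^mg_j(\tau;b_j,r_j)$$
for nonnegative functions $g_j$ that do not depend on $y$. We suppress the argument $\tau$. Let $W=(\tau,I,(b_j,r_j)_{j\in I})$. For $d\in H$, define
$$f_j(d)=\begin{cases}\min\{1,\ g_j(1,r_j+d)/g_j(0,r_j)\}&\text{if }b_j=0,\\ \min\{1,\ g_j(0,r_j-d)/g_j(1,r_j)\}&\text{if }b_j=1,\end{cases}\qquad N_W(d)=\sum_{j\in I:\,b_j=0}f_j(d).$$
The quantity $N_W(d)$ depends only on $W$ and $d$. It measures how many witnesses could have raised their bit and shifted their share by $d$ without changing the transcript.

#### A.4.1 Widely available moves preserve probability

The first lemma holds for every protocol, private or not.

**Lemma 2.** *For all $y,d\in H$,*
$$\sum_{W:\,N_W(d)\ge12\lambda}\ \sum_{x\in\mathbb Z}\Big[e^{-8\sqrt{\lambda/N_W(d)}}P_y(W,x)-P_{y+d}(W,x+1)\Big]_+\le(m+2)e^{-\lambda}.$$

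*Proof.* Put $r_j^0=r_j-b_jd$ for $j\notin I$, and $r_j^0=r_j$ for $j\in I$. For $j\notin I$, let $\phi_j(\beta)=g_j(\beta,r_j^0+\beta d)$ and $\phi_j^*=\min\{\phi_j(0),\phi_j(1)\}$.

Independently *erase* each $j\notin I$ with probability $f_j(d)=\phi_j^*/\phi_j(b_j)$. Let $E$ be the erased set, and let $Z_\beta$ count the $j\in E$ with $b_j=\beta$. Put $V=(W,r^0,E,(b_j)_{j\notin E})$.

Given $(b,r^0,I)$, the probability of $(\tau,E)$ is
$$g_0\prod_{j\in I}g_j(b_j,r_j)\prod_{j\in E}\phi_j^*\prod_{j\notin I\cup E}\big(\phi_j(b_j)-\phi_j^*\big),\tag{4}$$
which does not depend on the erased bits. Let $\theta(V)=\sum_jr_j^0+d\sum_{j\notin I\cup E}b_j$. There is thus a function $\Gamma$, independent of $y$, with
$$P_y(V,Z_1=z)=\Gamma(V)\binom{|E|}z\mathbf 1[\theta(V)+zd=y].$$
It follows that
$$P_{y+d}(V,Z_1=z+1)=\frac{|E|-z}{z+1}P_y(V,Z_1=z).$$
Since $V$ determines $W$ and $x-Z_1$, summing gives
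$$P_{y+d}(W,x+1)\ge\mathbb E_y\left[\frac{Z_0}{Z_1+1};\,W,x\right],\tag{5}$$
where the expectation is restricted to the given values of $W$ and $x$. We now bound the ratio outside two rare events.

First, for $0\le t\le m$, let $P^{(t)}$ be the experiment in which $r^0$ is a uniform sharing of $y-td$, independent of $(b,I)$. The shares $r$ are recovered from $(r^0,b,I)$, and the rest is unchanged. An outcome with $\sum_{j\notin I}b_j=t$ has the same probability under $P_y$ and $P^{(t)}$. Hence $P_y\le\sum_tP^{(t)}$. By (4), the erased bits are uniform given $V$ under each $P^{(t)}$. Hoeffding's inequality gives
$$P_y\Big[Z_1-Z_0>\sqrt{2\lambda(Z_0+Z_1)}\Big]\le(m+1)e^{-\lambda}.\tag{6}$$

Second, write $N=N_W(d)$ and condition on $(b,r,\tau)$. Each $j$ with $b_j=0$ contributes independently to $N/3-Z_0$. Writing $f=f_j(d)$, it contributes $f/3$ with probability $1/2$, $-1$ with probability $f/2$, and zero otherwise. By convexity, its exponential moment is at most $1+\frac f2(e^{1/3}+e^{-1}-2)\le1$. Thus
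$$P_y[N/3-Z_0\ge\lambda]\le e^{-\lambda}.\tag{7}$$

Suppose that neither event occurs and $N\ge12\lambda$. Then $Z_0\ge N/4\ge3\lambda$. Solving the quadratic inequality from (6) gives $Z_1-Z_0\le2\lambda+2\sqrt{\lambda Z_0}$. Therefore
$$\frac{Z_1+1}{Z_0}\le1+\frac{3\lambda}{Z_0}+2\sqrt{\frac\lambda{Z_0}}\le1+4\sqrt{\frac\lambda{Z_0}}\le e^{8\sqrt{\lambda/N}}.$$
By (5), the sum in the lemma is at most the total probability of the events in (6) and (7). □

#### A.4.2 Privacy supplies moves

Call $u\in[K]$ *live* for $W$ if $\sum_{v\in[K]}N_W(F(v)-F(u))\ge m/55$.

**Lemma 3.** $P[a\text{ is not live}]\le30w\delta+e^{-m/200}$.

*Proof.* Fix $j$ and the bits $b_{-j}$. The coalition omitting $j$ sees every message. It can also compute $\sigma^0$ from $\sigma_{-j}$ and $b_{-j}$. Hence its view determines $(r_{-j},\tau)$. Given $b_j=\beta$, this pair has mass
$$\pi_\beta(r_{-j},\tau)=\zeta(r_{-j},\tau)\sum_{v\in[K]}g_j\Big(\beta,\ F(v)-\sum_{i\ne j}r_i\Big),$$
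where $\zeta$ does not depend on $\beta$.

Changing $b_j$ changes $w\le1/\epsilon$ inputs. Group privacy gives $\pi_0(A)\le e\,\pi_1(A)+3w\delta$ for every $A$. For $A=\{\pi_1<\pi_0/(2e)\}$, this implies $\pi_0(A)\le6w\delta$. Call $j$ *exposed* if $b_j=0$ and $(r_{-j},\tau)\in A$. Each prover is exposed with probability at most $3w\delta$.

Suppose $b_j=0$ and $j$ is not exposed. Substitute $\sum_{i\ne j}r_i=F(a)-r_j$ and keep only the term $v=a$ of $\pi_0$. This gives
$$\sum_vg_j\big(1,r_j+F(v)-F(a)\big)\ge\frac{g_j(0,r_j)}{2e},$$
and hence $\sum_vf_j(F(v)-F(a))\ge1/(2e)$.

By Hoeffding's inequality, at least $m/5$ witnesses have $b_j=0$, except with probability $e^{-m/200}$. By Markov's inequality, at most $m/10$ provers are exposed, except with probability $30w\delta$. Otherwise the sum defining liveness is at least $m/(20e)>m/55$. □

For small $c$ and large $m$, Lemma 3 gives
$$K\cdot P[a\text{ is not live}]\le0.01.\tag{8}$$

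#### A.4.3 The graph of moves

For each live $u$, there is an integer $\kappa(u)\in[K]$ and a set of $\kappa(u)$ values $v$ with
$$N_W(F(v)-F(u))\ge\frac m{55(1+\ln m)\kappa(u)}=\frac{64\lambda\mu}{\kappa(u)}.$$
Otherwise the $i$th largest term would be below $m/(55(1+\ln m)i)$ for every $i$, and the terms would sum to less than $m/55$.

Let $\mathcal G_W$ be the directed graph on $[K]$ with these edges $u\to v$, allowing loops. Its sinks are exactly the vertices that are not live. Give every edge leaving $u$ the *cost* $\sqrt{\kappa(u)/\mu}$. Since $K\le\mu$, each edge meets the condition $N_W\ge12\lambda$ of Lemma 2, and its cost is at least $8\sqrt{\lambda/N_W}$.

Let $\xi_W$ be the sum of the terms belonging to $W$ in Lemma 2, over all $y$ of the form $F(v)+F(u)-F(u')$ and all $d$ of the form $F(v)-F(u)$. Then
$$\sum_Wm\xi_W\le mK^5(m+2)m^{-10}\le2m^{-3}.\tag{9}$$

Consider a walk $u_0,\dots,u_t$ in $\mathcal G_W$ with $t\le m$ and total cost $s$. Applying the definition of $\xi_W$ once per edge gives, for every $v\in[K]$ and $A\subseteq\mathbb Z$,
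$$P_{F(v)+F(u_t)-F(u_0)}(W,\ x\in A+t)\ \ge\ e^{-s}P_{F(v)}(W,\ x\in A)-m\xi_W.\tag{10}$$
We also use the identity $P(W,x,a=v)=P_{F(v)}(W,x)/K$.

#### A.4.4 Proof of Theorem 4(a)

The value $\hat x=\widehat Q/w$ is a function of $W$. Put
$$\Delta=\max\{1,2\,\mathsf{MAE}/w\},\qquad A_W=\{x\in\mathbb Z:|x-\hat x|\le\Delta\}.$$
Then $|A_W|\le3\Delta$, and $P[x\in A_W]\ge1/2$ by Markov's inequality. Define
$$\rho_W=\big[e^{-2}P(W,x\in A_W)-m\xi_W\big]_+.$$
By (9), $\sum_W\rho_W\ge0.06$.

For each $W$, choose $u_0$ with $P_{F(u_0)}(W,x\in A_W)\ge P(W,x\in A_W)$. Walk from $u_0$ until reaching a sink or accumulating cost at least $1$. Every edge costs between $\mu^{-1/2}$ and $1$. The walk $u_0,\dots,u_t$ thus has cost at most $2$ and length $t\le2\sqrt\mu\le m$.

If $u_t$ is a sink, then (10) with $v=u_0$ gives $K\cdot P(W,a\text{ is not live})\ge\rho_W$. By (8), the remaining values of $W$ satisfy $\sum\rho_W\ge1/20$.

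Fix one of them, and write $\kappa_i=\kappa(u_{i-1})$, so that $\sum_{i=1}^t\sqrt{\kappa_i}\ge\sqrt\mu$. Apply (10) with $v=u_0$ to each of the $\kappa_i$ one-edge extensions of $u_0,\dots,u_{i-1}$. They have the same cost and distinct endpoints, so
$$P(W,\ x\in A_W+i)\ge\kappa_i\rho_W/K.$$
On $A_W+i$ we have $|x-\hat x|+\Delta\ge i$. Each integer lies in at most $3\Delta$ of these translates. By the Cauchy–Schwarz inequality,
$$3\Delta\,\mathbb E\big[|x-\hat x|+\Delta;\,W\big]\ \ge\ \frac{\rho_W}K\sum_{i=1}^ti\kappa_i\ \ge\ \frac{\rho_W}K\cdot\frac{(\sum_i\sqrt{\kappa_i})^2}{\sum_i1/i}\ \ge\ \frac{\rho_W\,\mu}{K(1+\ln m)}.$$
Summing over these $W$ and using $\mathbb E|x-\hat x|\le\Delta/2$ gives
$$\frac92\Delta^2\ge\frac\mu{20K(1+\ln m)}.$$
Since $\mathsf{MAE}+w\ge w\Delta/2$, part (a) follows. □

#### A.4.5 Short cycles

**Lemma 4.** *In a directed graph on $K$ vertices, with loops allowed, give each edge a weight equal to the out-degree $\kappa(u)$ of its tail $u$. Let $R=\lceil4K\ln(K+1)\rceil$. Either some cycle has weight at most $R+K$, or every vertex reaches a sink by a path of weight at most $R$.*

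*Proof.* Suppose both conclusions fail. We delete vertices in rounds, always keeping the original weights.

A round starts with a nonempty target set, together with some vertex at distance more than $R$ from it. Distances are measured along paths to the target in the remaining graph. Let $n(r)$ count the vertices at distance at most $r$. Choose an integer $r\in[-1,R]$ minimizing
$$\ln(1+n(r))-\frac r{4K}.$$
This expression is positive at $-1$ and nonpositive at $R$. Hence $r\ge0$ and $n(r)\ge1$. Minimality gives, for $1\le s\le r+1$,
$$n(r)-n(r-s)\le(1+n(r))\frac s{4K}\le\frac{s\,n(r)}{2K}.$$
The bound extends to larger $s$, since $n$ vanishes at negative arguments.

Delete the $n(r)$ vertices at distance at most $r$. The distant vertex survives. If $u$ survives, each of its deleted out-neighbors had distance greater than $r-\kappa(u)$. Thus $u$ loses at most $\kappa(u)n(r)/(2K)$ out-neighbors. At most $K$ vertices are deleted over all rounds, so every survivor always retains at least half of its original out-neighbors.

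If there are sinks, use all of them as the first target. A distant vertex exists by assumption. After that round, or from the start if there are no sinks, every remaining vertex has a remaining out-neighbor. Choose any remaining vertex $v$ as the next target. Its remaining out-neighbors have distance more than $R$ to $v$, since otherwise there is a cycle of weight at most $R+K$.

The rounds can therefore continue forever, although each deletes a vertex. This is a contradiction. □

#### A.4.6 Proof of Theorem 4(b)

In $\mathcal G_W$, the cost of a walk is at most its weight divided by $\sqrt\mu$. For small $c$, the hypothesis $K\le c\sqrt m/\ln^2m$ gives $(R+K)/\sqrt\mu\le0.1$. By Lemma 4, either $\mathcal G_W$ has a cycle of cost at most $0.1$, or every vertex reaches a sink at cost at most $0.1$.

In the second case, start at a vertex $u_0$ with $P_{F(u_0)}(W)\ge P(W)$. Inequality (10), with $v=u_0$ and $A=\mathbb Z$, gives
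$$K\cdot P(W,a\text{ is not live})\ge e^{-0.1}P(W)-m\xi_W.$$
By (8) and (9), such $W$ have total probability at most $0.02$.

For every other $W$, repeat the cycle until its total cost lies in $[0.1,0.2]$. The resulting closed walk has length $t_W$ with
$$0.1\sqrt{\mu/K}\le t_W\le0.2\sqrt\mu.$$
For a closed walk, both sides of (10) refer to the same experiment $P_{F(v)}$. Traverse the walk $i\in\{0,1,2\}$ times and average over $v$. This gives
$$P(W,x\in A+it_W)\ge e^{-0.2i}P(W,x\in A)-m\xi_W.$$

Take $A=A_W=\{x\in\mathbb Z:|x-\hat x|<0.05\sqrt{\mu/K}\}$. Its three translates are disjoint. If $P[x\in A_W]\ge1/2$, summing over $i$ and $W$ would give
$$1\ge0.48\,(1+e^{-0.2}+e^{-0.4})-6m^{-3}>1.$$
So, for some database, the error is below $0.05w\sqrt{\mu/K}$ with probability less than $1/2$. Hence $\mathsf{Err}_{1/2}\ge0.05w\sqrt{\mu/K}$, which proves (b). □

#### A.4.7 Proof of Corollary 5

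For the upper bounds, take $\gamma=0.03$, so that $e^{-4}+\gamma<0.05$. Use Theorem 1(a) with $h=\log m+2\log\log m+O(1)$ for the mean, and Theorem 2 for the percentile. When $\delta>0$, use Theorem 1(b) instead if it needs fewer coins. For fixed $\epsilon$, the term $\nu$ is bounded.

For the lower bounds, take $w=1$. If $2^k\delta>c$, then $k\ge\log(1/\delta)-O(1)$. Otherwise Theorem 4 applies. Part (a) shows that $\mathsf{MAE}\le A/\epsilon$ requires $2^k=\Omega(m/\ln^3m)$. If $2^k\le c\sqrt m/\ln^2m$, part (b) gives $\mathsf{Err}_{0.95}\ge\mathsf{Err}_{1/2}=\Omega(m^{1/4})$, which exceeds $A/\epsilon$ for large $m$. Taking logarithms completes the proof. □
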